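# A SHORT PROOF OF GLAD'S THEOREM ON LAGRANGE MULTIPLIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Fletcher's penalty function for minimization under equality constraints is studied, for twice continuously differentiable data and at a local solution where the constraint Jacobian has full row rank. Glad showed in 1973 that such a solution is a local minimum of the penalty function when the penalty parameter is large, without any second order sufficient condition. His proof follows the solutions of a differential equation to infinite time. Here the theorem is obtained from a single minimization over a suitable compact neighbourhood and a first order expansion. The same proof identifies the threshold value of the parameter.

**TABLE OF CONTENTS.**

1. Introduction
2. Statement of the problem
3. A survey of earlier arguments
4. The theorem and its proof
5. The size of the parameter
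6. Summary and discussion

References

## 1. INTRODUCTION.

A constrained minimum can often be computed as an unconstrained minimum of an auxiliary function. One such function, due to Fletcher [2], is formed by inserting a least squares estimate of the multipliers in the Lagrangian and adding a quadratic penalty. The main theoretical result of Glad's report [1], Theorem 4.1 there, justifies this construction. If the data are twice continuously differentiable and the constraint gradients are linearly independent at a solution, then that solution is a local minimum of Fletcher's function for all large values of the penalty parameter. The solution may be singular and need not be isolated. The purpose of this paper is to give a simpler proof under the same assumptions. Apart from the rules of differentiation, it uses only the fact that a continuous function attains its extreme values on a compact set.

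## 2. STATEMENT OF THE PROBLEM.

The problem considered is

$$\text{(P)}\qquad \text{minimize } f(x) \quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. The derivative $f_x$ is a row vector and $h_x$ is an $m\times n$ matrix. Vector norms are Euclidean and matrix norms are the induced ones.

A point $x$ is *feasible* if $h(x)=0$. A feasible point $x^*$ is a *local solution* if $f(x)\ge f(x^*)$ for all feasible $x$ near $x^*$. It is *strict* if the inequality is strict for $x\ne x^*$.

On the open set where $h_x$ has rank $m$, put

$$B(x)=h_x^T(h_xh_x^T)^{-1},\qquad \tilde\mu(x)=-(h_xh_x^T)^{-1}h_xf_x^T .$$

Fletcher's function, with parameter $c$, is

$$F(x)=f(x)+\tilde\mu^T(x)h(x)+c\,h^T(x)h(x).$$

When $f$ and $h$ have continuous second derivatives, $B$, $\tilde\mu$ and $F$ are continuously differentiable on this set. The definitions give

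$$h_xB=I,\qquad f_xB=-\tilde\mu^T, \tag{2.1}$$

and $F=f$ at feasible points.

## 3. A SURVEY OF EARLIER ARGUMENTS.

The results in this section are given for comparison and credit. None of them is used in the proofs.

### 3.1. Arguments Based on the Second Derivative.

Fletcher [2] and Mårtensson [3] showed that $F_{xx}(x^*)$ is positive definite for large $c$ under the second order sufficient conditions. The recent analysis in [5] also relies on such conditions. Without them Mårtensson obtained semidefiniteness, and Estrin, Friedlander, Orban and Saunders [4, Theorem 6] determined the values of $c$ for which it holds. Semidefiniteness, however, does not imply a local minimum.

### 3.2. Arguments Based on Minimization over a Ball.

Strict local solutions are treated by Bertsekas [6, Section 4.3.2]; see also [7, Proposition 2.1], and [8] for a general framework. The standard argument is to minimize $F$ over a small closed ball around $x^*$. By strictness the minimum points approach $x^*$ as $c$ grows. They are therefore eventually interior and stationary, and stationary points are feasible when $c$ is large. For a solution that is not strict, this argument does not exclude minimum points on the boundary.

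### 3.3. Arguments That Construct a Feasible Point.

Glad [1] covers the general case by solving $x'=-B(x)h(x)$ from each point near $x^*$. He shows that the trajectory stays in a given ball, exists for all time and converges to a feasible point. The values of $F$ at its two ends are then compared by integration.

Xiao, Liu and Toh [9] study the related function $f(\mathcal A(x))+c\|h(x)\|^2$, where the map $\mathcal A$ reduces the constraint violation quadratically. They pass to the limit of the iterates $\mathcal A^k(x)$.

For nondifferentiable penalties, a feasible point near $x$ is often found by minimizing the constraint violation plus a multiple of the distance to $x$, as in [12, Theorem 3.4]. Sums of this kind are familiar from the theorems of Ekeland [10] and Caristi [11].

## 4. THE THEOREM AND ITS PROOF.

The plan is to minimize $F$ over a compact neighbourhood of $x^*$, and to rule out an infeasible minimum point by a short step in Glad's direction $d=-Bh$. This requires a neighbourhood that the step does not leave.

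A ball is not suitable, as the following example shows. Take $h(x)=x_2-x_1^2$ and $x^*=0$. At $x=(a,\tfrac32a^2)$ with $a\neq0$,

$$x^Td=\frac{a^4}{4(1+4a^2)}>0 .$$

Every circle around $x^*$ thus has a point where $d$ is directed outwards.

The remedy is to add a multiple of $\|h(x)\|$ to the distance from $x^*$. Along $d$, the decrease of the added term outweighs any increase in the distance.

**Theorem 4.1** (Glad). Let $f$ and $h$ have continuous second derivatives, and let $x^*$ be a local solution of (P) at which $h_x$ has rank $m$. Then there are a constant $c_0$ and a neighbourhood $S$ of $x^*$ such that, for every $c>c_0$,

$$F(x)\ge F(x^*)\qquad\text{for all }x\in S,$$

with equality only at feasible points.

Proof: Take a closed ball $M=\{x \mid \|x-x^*\|\le\delta\}$, $\delta>0$, in which $h_x$ has rank $m$ and all feasible points satisfy $f(x)\ge f(x^*)$. By compactness there are constants $K$ and $c_0$ such that

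$$\|B\|<K,\qquad -v^T\tilde\mu_xBv\le 2c_0\|v\|^2\qquad\text{on } M,\text{ for all } v\in\mathbb R^m. \tag{4.1}$$

Define

$$V(x)=\|x-x^*\|+K\|h(x)\|,\qquad S=\{x\mid V(x)\le\delta\}.$$

Since $V$ is continuous and $V(x^*)=0$, the set $S\subset M$ is a compact neighbourhood of $x^*$. Let $c>c_0$, and let $z$ be any minimum point of $F$ on $S$.

Suppose that $h(z)\ne0$ and put $d=-Bh$. Here and below, omitted arguments are $z$. By (2.1), $h_xd=-h$ and $f_xd=\tilde\mu^Th$. In particular $h(z+td)=(1-t)h+o(t)$, so that as $t\downarrow0$

$$V(z+td)\le V(z)-t\,\big(K\|h\|-\|d\|\big)+o(t).$$

As $\|d\|<K\|h\|$, the point $z+td$ lies in $S$ for all small $t>0$. But

$$
\begin{aligned}
F_xd&=f_xd+\tilde\mu^Th_xd+h^T\tilde\mu_xd+2c\,h^Th_xd\\
&=-h^T\tilde\mu_xBh-2c\|h\|^2\;\le\;-2(c-c_0)\|h\|^2<0,
\end{aligned}
$$

which contradicts the choice of $z$. Every minimum point $z$ is therefore feasible, and $F(z)=f(z)\ge f(x^*)=F(x^*)$. ∎

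**Corollary.** If in addition the local solution $x^*$ is strict, then $S$ and $c_0$ can be chosen so that $F(x)>F(x^*)$ for all $x\in S$, $x\ne x^*$, and all $c>c_0$.

Proof: Choose $\delta$ so small that $f(x)>f(x^*)$ at all feasible $x\neq x^*$ in $M$. A point of $S$ with $F(x)=F(x^*)$ is feasible and has $f(x)=f(x^*)$, so it equals $x^*$. ∎

## 5. THE SIZE OF THE PARAMETER.

The proof of Theorem 4.1 is complete as it stands. This section shows that it also loses nothing in the constant. Let $L(x,\mu)=f(x)+\mu^Th(x)$ and $\mu^*=\tilde\mu(x^*)$, and put

$$Q=B^T(x^*)L_{xx}(x^*,\mu^*)B(x^*),\qquad c^*=\tfrac12\lambda_{\max}(Q).$$

The number $c^*$ is the threshold found in [4, Theorem 6] for semidefiniteness of $F_{xx}(x^*)$. The parameter $\rho$ used there equals $2c$.

**Theorem 5.1.** Under the assumptions of Theorem 4.1, $x^*$ is a local minimum of $F$ if $c>c^*$, and is not a local minimum if $c<c^*$.

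Proof: Since $h(x^*)=0$, one has $F_x(x^*)=L_x(x^*,\mu^*)$ for every $c$. By Theorem 4.1 this vector is zero. From (2.1),

$$B^T(x)\,L_x^T\big(x,\tilde\mu(x)\big)=0$$

for all $x$ near $x^*$. Differentiate this identity at $x^*$. The term containing the derivative of $B$ vanishes, which leaves $B^T(L_{xx}+h_x^T\tilde\mu_x)=0$. Hence $\tilde\mu_x=-B^TL_{xx}$ at $x^*$, and

$$-\tilde\mu_x(x^*)B(x^*)=Q .$$

Let $c>c^*$ and choose $c_0$ with $c^*<c_0<c$. By continuity, (4.1) holds with this $c_0$ when $\delta$ is small enough. The proof of Theorem 4.1 then shows that $x^*$ is a local minimum.

Let $c<c^*$. Take a unit vector $v$ with $v^TQv=2c^*$ and put $x=x^*+tB(x^*)v$. As $t\to0$,

$$L(x,\mu^*)=f(x^*)+c^*t^2+o(t^2),\qquad h(x)=tv+o(t),\qquad \tilde\mu(x)-\mu^*=-tQv+o(t).$$

Therefore

$$F(x)=L(x,\mu^*)+\big(\tilde\mu(x)-\mu^*\big)^Th(x)+c\|h(x)\|^2=F(x^*)+(c-c^*)t^2+o(t^2),$$

which is less than $F(x^*)$ for small $t\ne0$. ∎

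In Theorem 5.1 the neighbourhood may depend on $c$, and nothing is asserted for $c=c^*$.

## 6. SUMMARY AND DISCUSSION.

Theorem 4.1 and its corollary contain Glad's Theorem 4.1 and its corollary, with no added assumption. His proof is the only earlier one known to the author that treats $F$ in this generality, and the present proof owes much to it. The direction $d$ and the formula for $F_xd$ are his, and the quantity $V$ appears in his bound on the trajectory. The step of showing that a minimum point must be feasible belongs to the arguments of Section 3.2. The form of $V$ is the one mentioned at the end of Section 3.3.

The contribution here is to minimize $F$ over a sublevel set of $V$. A boundary point of this set can then be treated exactly like an interior point, with two consequences.

(I) In comparison with [1], the differential equation disappears. So do the existence and continuation of its solutions, their exponential estimate, their limit at infinity and the improper integral. No feasible point has to be constructed, and no iteration, implicit function theorem, error bound or multiplier rule is used in place of the flow.

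(II) In comparison with minimization over a ball, there is no passage to the limit $c\to\infty$ and no need for $x^*$ to be strict.

The results are local. As the examples in [1] show, $F$ may be unbounded below for every value of $c$.
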